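\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\DE}{\mathrm{DE}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}

\title{A Stopped Quadratic Potential as a Short Route to\\ Horizon-Free and Second-Order Bounds in Model-based RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic recipe for model-based Reinforcement Learning (RL) keeps the transition models of near-maximal likelihood and plans optimistically among them. Wang, Zhou, Lui and Sun proved that its regret scales with the return variances of the executed policies and has no explicit polynomial dependence on the horizon. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions, with explicit constants and a slightly smaller logarithmic factor. The analysis stops each episode once its accumulated squared Hellinger error exceeds one. Up to that time it follows a quadratic function of the return predicted by the model. This removes both the recursion over higher moments and the separate treatment of bad episodes. Their offline theorem follows from the same argument in a few lines.
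\end{abstract}

\section{Introduction}

A model-based learner estimates the dynamics of its environment and then plans against the estimate. In one well-studied form, it builds a version space by Maximum Likelihood Estimation (MLE) and plans optimistically when online, or pessimistically when offline. \citet{wzls} showed that this is enough for bounds that are both \emph{nearly horizon-free} and \emph{second-order}. Their main theorem concerns a time-homogeneous Markov Decision Process (MDP) with horizon $H$ and total reward in $[0,1]$. For a finite model class $\cP$, with probability at least $1-\delta$, the regret over $K$ episodes is
\begin{equation}\label{eq:target}
O\Bigg(\sqrt{\sum_{k=0}^{K-1}\Var_{\pi^k}\cdot d\log\frac{KH|\cP|}{\delta}\log(KH)}+d\log\frac{KH|\cP|}{\delta}\log(KH)\Bigg).
\end{equation}
Here $\Var_{\pi^k}$ is the return variance of the $k$-th policy, and $d$ is an $\ell_1$ Eluder dimension at scale $1/(KH)$.

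The algorithm is simple, but the published proof is long. It counts and discards a set of bad episodes by means of a self-normalized Eluder bound, proved by two rounds of peeling. It converts variances of the learned value functions into variances of the true ones by a recursion over logarithmically many moments, with a Bernstein inequality at every level. It also needs three further concentration bounds. These steps can be avoided:
\begin{center}
\emph{One stopping time and one quadratic function take care of both the horizon and the variance.}
\end{center}
Our contributions are the following.
\begin{enumerate}
\item We prove a simulation lemma (Lemma~\ref{lem:sim}) in which the true return variance appears directly, so that no variance has to be converted. Model error enters through a \emph{stopped} sum of squared Hellinger distances. The classical Eluder pigeonhole argument bounds the same stopped sums, with no episode discarded.
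\item We deduce \eqref{eq:target}, with $\log(K|\cP|/\delta)$ in place of $\log(KH|\cP|/\delta)$ (Theorem~\ref{thm:online}), and the offline bound of \citet{wzls} (Theorem~\ref{thm:offline}). The complete proofs, including the MLE and Eluder steps, take about two pages. The only tail bounds we quote are the inequalities of Markov and Ville.
\end{enumerate}

\section{Related Work}

\paragraph{Model-based RL.}
Optimistic planning over a likelihood version space was studied by \citet{liu22,liu23} and \citet{zhan}, and the pessimistic algorithm is due to \citet{uehara}. The closest work is \citet{wzls}, to whom both theorems below belong; we know of no other proof of their online theorem. \citet{zhao} obtain similar guarantees in continuous time. Two of our steps are standard, and we include their proofs for completeness. Lemma~\ref{lem:mle} is the usual exponential-moment analysis of MLE \citep{tzhang,flambe}. The binning in Lemma~\ref{lem:eluder} is the argument of \citet{russo}, whose $\ell_1$ form appears in \citet[Proposition~21]{liu22} and \citet{kw23}.

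\paragraph{Horizon-free and instance-dependent bounds.}
The moment recursion used by \citet{wzls} follows \citet{mvp} and \citet{zhougu}. \citet{huang} treat general function classes by variance-weighted regression, and \citet{zzfd} obtain asymptotically optimal tabular regret with no dependence on $H$. Both use different algorithms.

Our devices have precedents. \citet{zhougu} cut an episode short in their analysis once it has gathered too much new information. For a tabular algorithm, \citet{leeoh} separate variances from visit counts with a free parameter, and absorb the variances into a quadratic function of the value. Our potential is in the same spirit, but acts on the centered predicted return, which is what produces $\Var_\pi$. The one-step bound \eqref{eq:onestep} is a variant of the mean comparisons in \citet[Lemma~4.3]{kw24a} and \citet[Lemma~1]{kw24b}. For imitation learning, \citet{fbm} obtain variance-dependent bounds from the Hellinger distance between whole trajectories. That distance can be bounded through the Hellinger chain rule \citep{jayram,fhqr}. Our proof needs neither the chain rule nor a bound on the random return under incorrect models.

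\section{Preliminaries}

\paragraph{Markov Decision Processes.}
The MDP has states $\cS$, actions $\cA$, horizon $H$, a known reward $r$, a fixed initial state $s_0$ and an unknown kernel $P^\star:\cS\times\cA\to\Delta(\cS)$. Let $\Pi$ be the set of deterministic non-stationary policies. Running $\pi\in\Pi$ produces a trajectory $\tau=(x_0,\dots,x_{H-1},s_H)$, where $x_h=(s_h,\pi_h(s_h))$ and $s_{h+1}\sim P^\star(x_h)$. We write $\E_\pi$ for expectation over this trajectory. The return $R=\sum_{h<H}r(x_h)$ has mean $V^\pi$ and variance $\Var_\pi$. For a kernel $P$, let $V^\pi_{h;P}$ be the value function at step $h$ under $P$, with $V^\pi_{H;P}=0$, and let $V^\pi_P=V^\pi_{0;P}(s_0)$.

\paragraph{Assumptions.}
As in \citet{wzls}, the learner has a finite class $\cP$ of kernels, and:
\begin{itemize}
\item $P^\star\in\cP$;
\item $R\in[0,1]$ almost surely, for every policy run under $P^\star$;
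\item $V^\pi_{h;P}(s)\in[0,1]$ for all $\pi\in\Pi$, $P\in\cP$, $h$ and $s$.
\end{itemize}
We identify distributions with their densities relative to a common measure. The maximizers in the algorithms are assumed to exist and are chosen by a fixed measurable rule.

\paragraph{Online and offline RL.}
Online, the learner runs $\pi^0,\dots,\pi^{K-1}$ and observes $\tau^0,\dots,\tau^{K-1}$. Its regret is $\sum_k(V^{\pi^\star}-V^{\pi^k})$, where $\pi^\star$ is optimal. Offline, it receives $K$ trajectories whose transitions follow $P^\star$ and whose actions may depend on the entire past. In both cases $x_h^k$ is the state-action pair at step $h$ of trajectory $k$. Given a threshold $\beta$, a dataset $\cD$ of transitions $(x,s')$ defines the version space
\[
\widehat\cP(\cD)=\Big\{P\in\cP:\ \sum_{(x,s')\in\cD}\log P(s'|x)\ \ge\ \max_{P'\in\cP}\sum_{(x,s')\in\cD}\log P'(s'|x)-\beta\Big\}.
\]

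\paragraph{Additional notations.}
The error of a model $P$ at $x$ is the squared Hellinger distance
\[
g_P(x)=\frac12\int\Big(\sqrt{P^\star(\cdot|x)}-\sqrt{P(\cdot|x)}\Big)^2\in[0,1],
\]
and $\Psi=\{g_P:P\in\cP\}$. Along a trajectory $\tau$, define a stopping time and the \emph{stopped error} by
\[
T_P(\tau)=\min\Big\{h:\ h=H\ \text{ or }\ \sum_{t<h}g_P(x_t)>1\Big\},
\qquad
G_P(\tau)=\sum_{h<T_P(\tau)}g_P(x_h).
\]
These appear only in the analysis. Note that $0\le G_P\le2$, and that $G_P>1$ whenever $T_P<H$. The next lemma, proved in Appendix~\ref{app:support}, is our main tool.

\begin{lemma}[Stopped simulation lemma]\label{lem:sim}
For every $\pi\in\Pi$, $P\in\cP$ and $\eta\in(0,1/4]$,
\[
|V^\pi_P-V^\pi|\le\eta\,\Var_\pi+\frac{10}{\eta}\,\E_\pi[G_P].
\]
\end{lemma}

To tune $\eta$ we use the following bound for $a,b\ge0$. It is clear if $b=0$, and otherwise follows by taking $1/\eta=4+\sqrt{a/b}$:
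\begin{equation}\label{eq:tune}
\inf_{0<\eta\le1/4}\,(\eta a+b/\eta)\le2\sqrt{ab}+4b.
\end{equation}

\section{Online Setting}\label{sec:online}

We first recall the algorithm and the complexity measure.

\begin{algo}[Optimistic model-based RL]\label{alg:online}
Run an arbitrary policy $\pi^0$. For $k=1,\dots,K-1$:
\begin{enumerate}
\item Let $\widehat\cP^k$ be the version space of the transitions in $\tau^0,\dots,\tau^{k-1}$.
\item Choose $(\pi^k,P^k)$ to maximize $V^\pi_P$ over $\Pi\times\widehat\cP^k$, and run $\pi^k$ to obtain $\tau^k$.
\end{enumerate}
\end{algo}

\begin{definition}[$\ell_1$ Eluder dimension; \citealp{liu22}]
A sequence $z_1,\dots,z_L$ in $\cS\times\cA$ is \emph{$\epsilon$-independent} if for each $n\le L$ some $g\in\Psi$ satisfies $\sum_{m<n}|g(z_m)|\le\epsilon<|g(z_n)|$. The dimension $\DE_1(\Psi,\cS\times\cA,\epsilon_0)$ is the greatest length of a sequence that is $\epsilon$-independent for some $\epsilon\ge\epsilon_0$. By convention it is at least $1$.\footnote{This is the standard definition, which \citet{wzls} cite. Their printed version interchanges the quantifiers on $n$ and $g$ and omits ``for some $\epsilon\ge\epsilon_0$''. Their proofs use the form given here, including its monotonicity in $\epsilon_0$.}
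\end{definition}

\begin{theorem}[Online regret]\label{thm:online}
Let $K\ge2$, $\delta\in(0,1)$ and $\beta\ge2\log(2|\cP|/\delta)$. Put
\[
d=\DE_1\big(\Psi,\cS\times\cA,1/(KH)\big),\qquad \Lambda=d\,\beta\log(KH).
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:online} satisfies
\[
\sum_{k=0}^{K-1}\big(V^{\pi^\star}-V^{\pi^k}\big)\le21\sqrt{\Lambda\sum_{k=0}^{K-1}\Var_{\pi^k}}+440\Lambda+1.
\]
\end{theorem}

The threshold $\beta=4\log(K|\cP|/\delta)$ of \citet{wzls} is admissible and gives \eqref{eq:target}. (For $K=1$ the regret is at most $1$.) Their first-order and deterministic bounds follow as in their paper.

\begin{corollary}[First-order and deterministic bounds]
On the same event, the regret is at most $21\sqrt{\Lambda KV^{\pi^\star}}+440\Lambda+1$. If $P^\star$ is deterministic, it is at most $440\Lambda+1$.
\end{corollary}
\begin{proof}
We have $\Var_\pi\le\E_\pi[R^2]\le V^\pi\le V^{\pi^\star}$. If $P^\star$ is deterministic, then $\Var_\pi=0$.
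\end{proof}

\subsection{Proof Sketch of Theorem~\ref{thm:online}}

The full proof is in Appendix~\ref{app:online}. Let $G_k=G_{P^k}(\tau^k)$, and let $u_k$ be its conditional mean at the start of episode $k$. By the MLE guarantee, $P^\star$ stays in the version space, and $P^k$ has total error at most $\beta$ on earlier episodes. Optimism and Lemma~\ref{lem:sim} then bound the regret of episode $k$ by $\eta\Var_{\pi^k}+10u_k/\eta$.

The stopping time now helps twice. Before it, the current episode adds at most $1$ to the error $\beta$, so the ordinary pigeonhole argument gives $\sum_kG_k=O(\Lambda)$. Also $G_k\le2$, so one use of Markov's inequality gives $\sum_ku_k=O(\Lambda)$. Tuning $\eta$ finishes the proof.

For Lemma~\ref{lem:sim}, let $M_h$ be the return that $P$ predicts at step $h$, minus $V^\pi$. This is a martingale under $P$. Under $P^\star$ its drift is controlled by the second moment of its increment and by $g_P$. Adding $\eta M_h^2$ supplies a positive drift that cancels the second-moment term. The price, paid at the end of the episode, is exactly $\eta\,\E_\pi[M_H^2]=\eta\Var_\pi$.

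\section{Offline Setting}\label{sec:offline}

Let $\cD$ consist of the $KH$ offline transitions.

\begin{algo}[Pessimistic planning; \citealp{uehara}]\label{alg:offline}
Output a policy $\widehat\pi\in\Pi$ that maximizes $\min_{P\in\widehat\cP(\cD)}V^\pi_P$.
\end{algo}

\begin{definition}[Single policy coverage; \citealp{wzls}]
For $\pi\in\Pi$, let $C^\pi_\cD$ be the least $C\ge0$ such that $\E_\pi[g_P(x_h)]\le\frac CK\sum_kg_P(x_h^k)$ for all $h<H$ and $P\in\cP$, or $\infty$ if there is none.
\end{definition}

\begin{theorem}[Offline performance gap]\label{thm:offline}
Let $\delta\in(0,1)$ and $\beta\ge2\log(|\cP|/\delta)$. With probability at least $1-\delta$, for every comparator $\pi\in\Pi$ with $C^\pi_\cD<\infty$, Algorithm~\ref{alg:offline} satisfies
\[
V^\pi-V^{\widehat\pi}\le7\sqrt{C^\pi_\cD\,\Var_\pi\,\beta/K}+40\,C^\pi_\cD\,\beta/K.
\]
\end{theorem}

With $\beta=4\log(|\cP|/\delta)$, this gives the offline bound of \citet{wzls} whenever their coverage condition $C^\pi_\cD\le C^\pi$ holds. The proof is in Appendix~\ref{app:offline}.

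\section{Conclusion}

The horizon-free and second-order guarantees for likelihood-based planning follow from one inequality about a single episode, together with the standard MLE and pigeonhole arguments. Finiteness of $\cP$ matters only for the MLE guarantee, so a bracketing bound can be substituted there for infinite classes. We have not removed the factor $\log(KH)$ from the online bound. The horizon enters only in Lemma~\ref{lem:eluder}, so that is the step a sharper analysis would have to improve.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2020)]{flambe}
A.~Agarwal, S.~Kakade, A.~Krishnamurthy, and W.~Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}, 2020.

\bibitem[Foster et~al.(2024a)]{fbm}
D.~J. Foster, A.~Block, and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.

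\bibitem[Foster et~al.(2024b)]{fhqr}
D.~J. Foster, Y.~Han, J.~Qian, and A.~Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.

\bibitem[Huang et~al.(2024)]{huang}
J.~Huang, H.~Zhong, L.~Wang, and L.~F. Yang. Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. \emph{AISTATS}, 2024.

\bibitem[Jayram(2009)]{jayram}
T.~S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. \emph{APPROX-RANDOM}, 2009.

\bibitem[Lee and Oh(2025)]{leeoh}
H.~Lee and M.~Oh. Minimax optimal reinforcement learning with quasi-optimism. \emph{ICLR}, 2025. arXiv:2503.00810.

\bibitem[Liu et~al.(2022)]{liu22}
Q.~Liu, A.~Chung, C.~Szepesv\'ari, and C.~Jin. When is partially observable reinforcement learning not scary? \emph{COLT}, 2022. arXiv:2204.08967.

\bibitem[Liu et~al.(2023)]{liu23}
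Q.~Liu, P.~Netrapalli, C.~Szepesv\'ari, and C.~Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. \emph{STOC}, 2023.

\bibitem[Russo and Van~Roy(2013)]{russo}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.

\bibitem[Uehara and Sun(2021)]{uehara}
M.~Uehara and W.~Sun. Pessimistic model-based offline reinforcement learning under partial coverage. arXiv:2107.06226, 2021.

\bibitem[Wang et~al.(2023)]{kw23}
K.~Wang, K.~Zhou, R.~Wu, N.~Kallus, and W.~Sun. The benefits of being distributional: Small-loss bounds for reinforcement learning. \emph{NeurIPS}, 2023.

\bibitem[Wang et~al.(2024a)]{kw24a}
K.~Wang, O.~Oertell, A.~Agarwal, N.~Kallus, and W.~Sun. More benefits of being distributional: Second-order bounds for reinforcement learning. arXiv:2402.07198, 2024.

\bibitem[Wang et~al.(2024b)]{kw24b}
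K.~Wang, N.~Kallus, and W.~Sun. The central role of the loss function in reinforcement learning. arXiv:2409.12799, 2024.

\bibitem[Wang et~al.(2025)]{wzls}
Z.~Wang, D.~Zhou, J.~C.~S. Lui, and W.~Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. \emph{ICLR}, 2025. arXiv:2408.08994.

\bibitem[Zhan et~al.(2022)]{zhan}
W.~Zhan, M.~Uehara, W.~Sun, and J.~D. Lee. PAC reinforcement learning for predictive state representations. arXiv:2207.05738, 2022.

\bibitem[Zhang(2006)]{tzhang}
T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 2006.

\bibitem[Zhang et~al.(2021)]{mvp}
Z.~Zhang, X.~Ji, and S.~S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.

\bibitem[Zhao et~al.(2025)]{zhao}
R.~Zhao, Y.~Yu, R.~Wang, C.~Huang, and D.~Zhou. Instance-dependent continuous-time reinforcement learning via maximum likelihood estimation. arXiv:2508.02103, 2025.

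\bibitem[Zhou and Gu(2022)]{zhougu}
D.~Zhou and Q.~Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. \emph{NeurIPS}, 2022.

\bibitem[Zhou et~al.(2026)]{zzfd}
R.~Zhou, Z.~Zhang, M.~Fazel, and S.~S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

\end{thebibliography}

\appendix

\section{Contents of the Appendix}

Appendix~\ref{app:eluder} contains the pigeonhole bound, and Appendix~\ref{app:support} proves the simulation lemma and the MLE guarantee. These three lemmas are independent of one another. Appendices~\ref{app:online} and~\ref{app:offline} derive the two theorems from them.

\section{Analysis of the Eluder Dimension}\label{app:eluder}

\begin{lemma}[Pigeonhole bound for stopped errors]\label{lem:eluder}
Suppose that trajectories $\tau^0,\dots,\tau^{K-1}$ and models $P^1,\dots,P^{K-1}\in\cP$ satisfy $\sum_{i<k}\sum_{h<H}g_{P^k}(x_h^i)\le\beta$ for every $k\ge1$. With $d$ as in Theorem~\ref{thm:online},
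\[
\sum_{k=1}^{K-1}G_{P^k}(\tau^k)\le1+d+d(\beta+1)\log(KH).
\]
\end{lemma}

\begin{proof}
List the steps $(k,h)$ with $k\ge1$ and $h<T_{P^k}(\tau^k)$ in chronological order. For the $n$-th of them put $z_n=x_h^k$ and $g_n=g_{P^k}$. We must bound $\sum_ng_n(z_n)$. For every $n$,
\begin{equation}\label{eq:past}
\sum_{m<n}g_n(z_m)\le\beta+1.
\end{equation}
Indeed, earlier episodes contribute at most $\beta$, and the current one contributes at most $1$ because it has not yet been stopped.

Let $N(\epsilon)$ be the number of $n$ with $g_n(z_n)>\epsilon$. Fix $\epsilon\ge1/(KH)$ and take $\lceil(\beta+1)/\epsilon\rceil$ empty bins. Go through these $n$ in order, and append $z_n$ to a bin on whose current entries $g_n$ sums to at most $\epsilon$. Such a bin exists by \eqref{eq:past}. Every bin is then an $\epsilon$-independent sequence, so it has at most $d$ entries. Hence $N(\epsilon)\le d\,(1+(\beta+1)/\epsilon)$. For smaller $\epsilon$ use $N(\epsilon)\le KH$. Therefore
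\[
\sum_ng_n(z_n)=\int_0^1N(\epsilon)\,\mathrm{d}\epsilon
\le1+d\int_{1/(KH)}^1\Big(1+\frac{\beta+1}{\epsilon}\Big)\mathrm{d}\epsilon
\le1+d+d(\beta+1)\log(KH).\qedhere
\]
\end{proof}

\section{Supporting Lemmas}\label{app:support}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Run $\pi$ under $P^\star$. Write $T=T_P$, and let $\E_h$ denote expectation given $s_0,\dots,s_h$. Define
\[
M_h=\sum_{t<h}r(x_t)+V^\pi_{h;P}(s_h)-V^\pi,
\qquad\text{so that}\qquad M_0=V^\pi_P-V^\pi,\quad M_H=R-V^\pi.
\]
We have $|M_h|\le2$, because $M_h$ is the sum of $\E_h[R]-V^\pi$ and $V^\pi_{h;P}(s_h)-V^\pi_{h;P^\star}(s_h)$, and both lie in $[-1,1]$.

\emph{One step.} Fix $h<H$ and condition on $s_0,\dots,s_h$. Put $p=P^\star(\cdot|x_h)$, $q=P(\cdot|x_h)$ and $g=g_P(x_h)$. By the Bellman equation for $P$,
\[
D:=M_{h+1}-M_h=V^\pi_{h+1;P}(s_{h+1})-\int V^\pi_{h+1;P}\,q .
\]
So, as a function of $s_{h+1}$, it satisfies $|D|\le1$ and $\int Dq=0$. Integrate $D$ against the identity
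\[
p-q=2\sqrt p\,(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2,
\]
and recall that $\int(\sqrt p-\sqrt q)^2=2g$. Cauchy--Schwarz, followed by AM--GM and $\eta\le1/4$, gives
\begin{equation}\label{eq:onestep}
|\E_h[D]|\le2\sqrt{2g\,\E_h[D^2]}+2g
\le\frac\eta2\,\E_h[D^2]+\frac{4g}{\eta}+2g
\le\frac\eta2\,\E_h[D^2]+\frac{9g}{2\eta}.
\end{equation}

\emph{The potential.} Let $f(m)=\sigma m+\eta m^2$, where $\sigma\in\{-1,1\}$ satisfies $\sigma M_0=|M_0|$. On $[-2,2]$ we have $|2\eta m|\le1$. So on this interval $|f'|\le2$ and $f$ is monotone, and any two values of $f$ differ by at most $|f(2)-f(-2)|=4$. By \eqref{eq:onestep},
\[
\E_h[f(M_{h+1})-f(M_h)]=f'(M_h)\,\E_h[D]+\eta\,\E_h[D^2]\ge-\frac9\eta\,g_P(x_h).
\]

\emph{Stopping.} The event $\{h<T\}$ is determined by $s_0,\dots,s_h$. Multiply the last display by its indicator, take expectations and sum over $h$. This gives
\[
|M_0|\le f(M_0)\le\E_\pi[f(M_T)]+\frac9\eta\,\E_\pi[G_P].
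\]
Since $T<H$ implies $G_P>1$, we have
\[
f(M_T)\le f(M_H)+4\cdot\mathbf 1\{T<H\}\le f(M_H)+G_P/\eta .
\]
Finally, $M_H=R-V^\pi$ has mean zero, so $\E_\pi[f(M_H)]=\eta\Var_\pi$.
\end{proof}

\begin{lemma}[MLE guarantee]\label{lem:mle}
Let $(z_i,s_i')_{i\ge1}$ be random transitions such that $s_i'\sim P^\star(z_i)$ given $z_i$ and all earlier transitions. Let $\cD_n$ consist of the first $n$ of them. Let $\alpha\in(0,1)$ and $\beta\ge2\log(|\cP|/\alpha)$. With probability at least $1-\alpha$, for all $n$,
\[
P^\star\in\widehat\cP(\cD_n)
\qquad\text{and}\qquad
\sum_{i\le n}g_P(z_i)\le\beta\quad\text{for all }P\in\widehat\cP(\cD_n).
\]
\end{lemma}

\begin{proof}
Let $L_n(P)=\sum_{i\le n}\log\big(P(s_i'|z_i)/P^\star(s_i'|z_i)\big)$. For every $z$,
\[
\E_{s'\sim P^\star(z)}\sqrt{P(s'|z)/P^\star(s'|z)}=1-g_P(z)\le e^{-g_P(z)}.
\]
Hence $\exp\big(\frac12L_n(P)+\sum_{i\le n}g_P(z_i)\big)$ is a nonnegative supermartingale starting at $1$. Ville's inequality states that such a process ever reaches a level $c>0$ with probability at most $1/c$. Take $c=e^{\beta/2}$ and a union bound over $\cP$. With probability at least $1-\alpha$,
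\[
L_n(P)+2\sum_{i\le n}g_P(z_i)\le\beta\qquad\text{for all $n$ and all $P\in\cP$}.
\]
In particular $L_n(P)\le\beta$ for all $P$, which is the first claim. If $P\in\widehat\cP(\cD_n)$, then $L_n(P)\ge-\beta$ because $P^\star\in\cP$, and the second claim follows.
\end{proof}

\section{Detailed Proof for the Online Setting in Section~\ref{sec:online}}\label{app:online}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Episode $0$ has regret at most $1$. All sums below run over $k=1,\dots,K-1$. Put $G_k=G_{P^k}(\tau^k)$ and $u_k=\E[G_k\mid\tau^0,\dots,\tau^{k-1}]$. The earlier episodes determine $(\pi^k,P^k)$, so $u_k$ is the value of $\E_\pi[G_P]$ at $(\pi,P)=(\pi^k,P^k)$. We use two events.

First, by Lemma~\ref{lem:mle}, with probability at least $1-\delta/2$ we have $P^\star\in\widehat\cP^k$ for all $k$, and the hypothesis of Lemma~\ref{lem:eluder} holds. As $d\ge1$, $\beta\ge4/3$ and $\log(KH)\ge2/3$, that lemma gives
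\[
\sum_kG_k\le2d+d\log(KH)+\Lambda\le\big(\tfrac94+\tfrac34+1\big)\Lambda=4\Lambda.
\]

Second, $G_k\in[0,2]$ and $e^{-y}\le1-y/2$ on $[0,1]$, so
\[
\E\big[e^{-G_k/2}\mid\tau^0,\dots,\tau^{k-1}\big]\le1-u_k/4\le e^{-u_k/4}.
\]
Thus $\E\exp\big(\sum_k(u_k/4-G_k/2)\big)\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\sum_ku_k\le2\sum_kG_k+4\log(2/\delta).
\]

On both events, $\sum_ku_k\le8\Lambda+2\beta\le11\Lambda$. Also $V^{\pi^\star}\le V^{\pi^k}_{P^k}$, because $P^\star\in\widehat\cP^k$. Lemma~\ref{lem:sim} now yields
\[
\sum_k\big(V^{\pi^\star}-V^{\pi^k}\big)
\le\sum_k\big(V^{\pi^k}_{P^k}-V^{\pi^k}\big)
\le\eta\sum_k\Var_{\pi^k}+\frac{110\Lambda}{\eta}.
\]
Neither event depends on $\eta$, so this holds for all $\eta\in(0,1/4]$ at once. Apply \eqref{eq:tune} and $2\sqrt{110}\le21$.
\end{proof}

\section{Detailed Proof for the Offline Setting in Section~\ref{sec:offline}}\label{app:offline}

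\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Work on the event of Lemma~\ref{lem:mle} with $\alpha=\delta$. Given $\pi$, let $P$ minimize $V^\pi_P$ over $\widehat\cP(\cD)$. Since $P^\star\in\widehat\cP(\cD)$, the choice of $\widehat\pi$ gives
\[
V^{\widehat\pi}\ge\min_{P'\in\widehat\cP(\cD)}V^{\widehat\pi}_{P'}\ge V^\pi_P .
\]
So $V^\pi-V^{\widehat\pi}\le V^\pi-V^\pi_P$. By the definition of coverage and Lemma~\ref{lem:mle},
\[
\E_\pi[G_P]\le\sum_{h<H}\E_\pi[g_P(x_h)]\le\frac{C^\pi_\cD}{K}\sum_{k,h}g_P(x_h^k)\le\frac{C^\pi_\cD\,\beta}{K}.
\]
Apply Lemma~\ref{lem:sim}, then \eqref{eq:tune} and $2\sqrt{10}\le7$.
\end{proof}

\end{document}
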